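\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newenvironment{proof}{\begin{trivlist}
                       \item[]{\bf Proof.}
                       \hspace{0cm}}{\hfill $\Box$
                       \end{trivlist}}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{Dynamical systems method with the discrepancy\\
principle at the critical level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Dynamical Systems Method (DSM) $\dot u=-P(Au-f_\delta)$ is usually stopped
when the discrepancy falls to $C\delta$ with $C>1$. We study the critical level
$C=1$ and the limit $C\to1$. The operator $P$ is bounded, its range is orthogonal
to the null space of $A$, the operator $Q=AP$ is selfadjoint and nonnegative, and
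the method is assumed to converge for exact data. A necessary and sufficient
condition for convergence at $C=1$ is found. If the range of $A$ is not closed and
the spectrum of $Q$ has no large gaps, this condition allows $P$ to accelerate the
gradient flow by a power of a logarithm, and by no more. If $Q$ behaves like a
power of $AA^*$, the constant in the order-optimal error estimate on a H\"older
source set is $O((C-1)^{-\gamma})$ with an explicit $\gamma\ge0$. Under a further
gap condition this exponent is sharp, and the method diverges at $C=1$ whenever
$\gamma>0$. The convergence criterion and the exponent are the same for the
iterative scheme with step $h<1/\|Q\|$.
\end{abstract}

\section{Introduction}

Let $A\ne0$ be a bounded linear operator in a real Hilbert space $H$, with null
space $\N:=\N(A)$ and range $R(A)$. Consider the equation
\begin{equation}
\label{eq1}
Au=f,\qquad f=Ay,\quad y\perp\N .
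\end{equation}
The task is to approximate $y$ from data $f_\delta$ such that
$\|f_\delta-f\|\le\delta$. It is ill-posed when $R(A)$ is not closed. For the
general theory see \cite{EHN}, \cite{M}, \cite{VV}, and for the DSM see \cite{R}.
Hoang and Ramm \cite{HR} solve the Cauchy problem
\begin{equation}
\label{dsm}
\dot u_\delta(t)=-P(Au_\delta(t)-f_\delta),\qquad u_\delta(0)=0,
\end{equation}
with a bounded operator $P$, and stop at the time $t_\delta$ at which
\begin{equation}
\label{dp}
\|Au_\delta(t_\delta)-f_\delta\|=C\delta .
\end{equation}
(A nonzero initial value orthogonal to $\N$ is removed by a translation.)
They prove convergence when $A$ has finite rank, $T:=PA$ and $Q:=AP$ are
selfadjoint and nonnegative, $\N(T)=\N$, and $1<C<2$. In their computations
$C=1.01$. They propose two operators: $P=(A^*A+aI)^{-1}A^*$ with $a>0$, and
$P=U^*$, where $A=U|A|$ is the polar decomposition.

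We ask {\it for which $P$ the margin $C-1$ can be removed, and what a small margin
costs when it cannot}. The answer separates the two operators just named.

Morozov's principle for variational regularization \cite{M} uses the level $C=1$.
Vainikko \cite{V} called this level critical and studied it for the standard
regularization methods; see also \cite{VV}. His paper is the closest earlier work.
For the gradient flow $P=A^*$ the error decreases as long as the discrepancy
exceeds $\delta$ (cf.\ \cite{T}). We regard the behaviour at $C=1$ of the gradient
flow, of the explicit and implicit iterations, and of the method with $P=I$,
$A=A^*\ge0$, as classical. The usual theory for general filters and general source
conditions takes $C>1$ (see \cite{EHN}, \cite{NST}, \cite{Ma}). For $y=|A|^\nu v$
the usual argument gives a constant of order $(C-1)^{-1/(1+\nu)}$. Levels close to
one for the nonlinear Landweber iteration are treated in \cite{Ha}. We know of no
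earlier description of the operators $P$ that tolerate $C=1$, or of the exact growth
of the constant as $C\to1$.

Throughout the paper we make the following assumption.

\medskip\noindent
{\bf (A)} {\it $P$ is bounded, $Q=Q^*\ge0$, $R(P)\perp\N$, and $e^{-tT}y\to0$ as
$t\to\infty$ for every $y\perp\N$.}
\medskip

\noindent
The last requirement means convergence for exact data. It holds if $T=T^*\ge0$
and $\N(T)=\N$, but $T$ need not be selfadjoint. Both operators proposed in
\cite{HR} satisfy (A).

Under this assumption the new results are as follows.
1)~A necessary and sufficient condition for convergence at $C=1$ is given. When it
holds, the rule is quasi-optimal uniformly in $C\in[1,2]$. When it fails, the
worst-case error is unbounded for a comeagre set of solutions.
2)~If $R(A)$ is not closed and the spectrum of $Q$ has no large gaps, the condition
is put in an explicit form. It admits $P=p(|A|)A^*$ with
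$p(\sigma)=|\log\sigma|^b$ for every real $b$, and excludes $p(\sigma)=\sigma^b$
for $b\neq0$.
3)~If $Q$ behaves like $(AA^*)^{q/2}$, $q\ge1$, the constant in the order-optimal
estimate for solutions of smoothness $\nu\ge0$ is $O((C-1)^{-\gamma})$, where
\begin{equation}
\label{gamma}
\gamma:=\max\Big\{0,\ \ \frac1q+\frac1{2(1+\nu)}-1,\ \
\frac1{1+\nu}-\frac12-\frac1q\Big\}.
\end{equation}
This is at most half of the usual exponent $1/(1+\nu)$. It is sharp if the spectrum
of $Q$ has bounded gaps on the logarithmic scale.
4)~The criterion and the exponent are carried over to the iterative scheme with
step $h<1/\|Q\|$.

These results are stated and proved in Section~\ref{sec2}. Section~\ref{sec3}
contains examples.

\section{Formulation and results}
\label{sec2}

Let $F(\cdot)$ be the spectral measure of $Q$, and let $\xi:=f_\delta-f$. Define
$$
R_t:=\int_0^te^{-sT}P\,ds=P\,\frac{I-e^{-tQ}}{Q},\qquad
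B:=\sup_{t\ge0}\big\|e^{-tT}|_{\N^\perp}\big\| .
$$
By (A) and the uniform boundedness principle, $B<\infty$. We have
$\|R_t\|\le t\|P\|$, $R_tA=I-e^{-tT}$, $Ae^{-tT}=e^{-tQ}A$, and
\begin{equation}
\label{rep}
u_\delta(t)-y=R_t\xi-e^{-tT}y,\qquad Au_\delta(t)-f_\delta=-e^{-tQ}f_\delta .
\end{equation}
Since $Q=P^*A^*$ and $e^{-tQ}Ay\to0$, we have $\N(Q)=R(A)^\perp$. The operator $P$
vanishes on $\N(Q)$, because it maps this space into $\N\cap\N^\perp$.

The discrepancy $\|e^{-tQ}f_\delta\|$ is continuous in $t$. It is strictly
decreasing unless $f_\delta\in\N(Q)$, and its limit is
$\|F(\{0\})\xi\|\le\delta$. For $C\ge1$ put
$$
t_\delta:=\inf\{t\ge0:\ \|e^{-tQ}f_\delta\|\le C\delta\}.
$$
If $0<t_\delta<\infty$, this is the unique root of \eqref{dp}. The case
$t_\delta=\infty$ is possible only if $C=1$ and $\xi\in\N(Q)$. Then
$u_\delta(t)\to y$, and we set $u_\delta(t_\delta):=y$. The worst-case error is
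$$
\E_C(y,\delta):=\sup\{\|u_\delta(t_\delta)-y\|:\ \|f_\delta-Ay\|\le\delta\}.
$$
For $C\le2$ and $t_\delta<\infty$ the triangle inequality gives
\begin{equation}
\label{res}
\|e^{-t_\delta Q}f\|\le3\delta .
\end{equation}

The letter $c$ denotes positive constants, and $\asymp$ means a two-sided estimate
with such constants. Two standard facts are used repeatedly. First, if
$|g|\le|\tilde g|$ for bounded Borel functions, then
$\|Pg(Q)\|\le\|P\tilde g(Q)\|$ and $\|g(Q)A\|\le\|\tilde g(Q)A\|$. Secondly, if
$\Lambda_n$ are bounded operators and $\|\Lambda_n\|\to\infty$, then
$\limsup\|\Lambda_nv\|=\infty$ for a comeagre set of $v$ (Banach--Steinhaus).

\subsection{Noisy data}

We first estimate, from both sides, how much noise can pass into the solution
before the discrepancy reaches $C\delta$. For $t>0$ and $0<\kappa\le4$ let
$$
D=D_{t,\kappa}:=(I-e^{-2tQ}+\kappa I)^{1/2},
$$
$$
X(t,\kappa):=\|R_tD^{-1}\|,\qquad Y(t,\kappa):=\|D^{-1}e^{-tQ/2}A\| .
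$$
Thus $X=\|Pg_1(Q)\|$ and $Y=\|g_2(Q)A\|$, where
\begin{equation}
\label{g12}
g_1(\lambda):=\frac{1-e^{-t\lambda}}{\lambda\,(1-e^{-2t\lambda}+\kappa)^{1/2}},
\qquad
g_2(\lambda):=\frac{e^{-t\lambda/2}}{(1-e^{-2t\lambda}+\kappa)^{1/2}} .
\end{equation}
Note that $\sqrt\kappa\,X\le\|R_t\|\le t\|P\|$.

\begin{lem}
\label{lem1}
Let $1\le C\le2$, $t:=t_\delta\in(0,\infty)$ and $R_t\xi\ne0$. Then there is a
positive $\kappa\in[C^2-1,4]$ such that
$$
\sqrt\kappa\,\delta\le5\|D^{-1}e^{-tQ}f\|,\qquad
\|R_t\xi\|\le\sqrt{2\kappa}\,\delta\,X(t,\kappa).
$$
\end{lem}

\begin{proof}
Put $E:=\|\xi\|^2-\|e^{-tQ}\xi\|^2$. Then $0<E\le\delta^2$, because
$\xi\notin\N(Q)$. Take $\kappa:=C^2-1+E/\delta^2$ and $x:=\sqrt\kappa\,\delta$. We have
$$
\|D\xi\|^2=E+\kappa\|\xi\|^2\le2x^2,
$$
which gives the second inequality. Let $m:=\|D^{-1}e^{-tQ}f\|$. From \eqref{dp},
$\|\xi\|\le\delta$ and $\|D\|^2\le5$ we obtain
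\begin{align*}
x^2&=C^2\delta^2-\delta^2+E\le\|e^{-tQ}(f+\xi)\|^2-\|e^{-tQ}\xi\|^2\\
&=\|e^{-tQ}f\|^2+2\langle D^{-1}e^{-tQ}f,\,e^{-tQ}D\xi\rangle
\le5m^2+2\sqrt2\,mx .
\end{align*}
Hence $x\le(\sqrt2+\sqrt7)m\le5m$.
\end{proof}

\begin{lem}
\label{lem2}
Let $t>0$, $0<\kappa\le4$, $f=Ay$ and $0<3x\le\|D^{-1}e^{-2tQ}f\|$. Then there is
$\xi\in H$ such that, with $\rho:=\|e^{-tQ}(f+\xi)\|$,
\begin{equation}
\label{low}
\sqrt{1+\kappa}\,\|\xi\|<\rho\le\|e^{-tQ}f\|+\frac{2x}{\sqrt\kappa},\qquad
\|R_t\xi\|\ge\frac x4\,X(t,\kappa).
\end{equation}
If $1\le C\le\sqrt{1+\kappa}$ and $\delta=\rho/C$, then $\|\xi\|\le\delta$, the data
$f_\delta=f+\xi$ give $t_\delta=t$, and
\begin{equation}
\label{low2}
\E_C(y,\delta)\ge\frac x4\,X(t,\kappa)-\|e^{-tT}y\| .
\end{equation}
\end{lem}

\begin{proof}
Write $D^{-1}e^{-2tQ}f=mz$, where $\|z\|=1$ and $m\ge3x$. Choose a unit vector $w$
with $\|R_tD^{-1}w\|\ge X/2$, and put $\xi_\pm:=xD^{-1}(z\pm w/2)$. Since
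$\|R_t\xi_+-R_t\xi_-\|\ge xX/2$, one of these two vectors, call it $\xi$, satisfies
$\|R_t\xi\|\ge xX/4$. We have $\sqrt\kappa\,\|\xi\|\le\|D\xi\|\le3x/2$, which gives
the upper bound for $\rho$. Moreover,
$$
\rho^2-(1+\kappa)\|\xi\|^2
=\|e^{-tQ}f\|^2+2\langle e^{-2tQ}f,\xi\rangle-\|D\xi\|^2\ge xm-\frac94x^2>0 .
$$
This proves \eqref{low}. The discrepancy equals $\rho=C\delta$ at time $t$, and its
limit is at most $\|\xi\|<\rho$. So it is strictly decreasing and $t_\delta=t$. Now
\eqref{low2} follows from \eqref{rep}.
\end{proof}

\subsection{Discrepancy principle at the critical level}

Define
\begin{equation}
\label{K}
K:=\sup_{t>0,\ 0<\kappa\le4}X(t,\kappa)\min\{\sqrt\kappa,\,Y(t,\kappa)\}.
\end{equation}
This number depends only on $A$ and $P$.

\begin{thm}
\label{thm1}
Assume {\rm(A)}.

{\rm(a)} If $K<\infty$, then for all $y\perp\N$, $\delta>0$ and $C\in[1,2]$
\begin{equation}
\label{oracle}
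\E_C(y,\delta)\le\inf_{s>0}\Big\{(1+8K)B\|e^{-sT}y\|+5\delta\|R_s\|\Big\}+2K\delta .
\end{equation}
In particular, $\E_C(y,\delta)\to0$ as $\delta\to0$, uniformly in $C\in[1,2]$.

{\rm(b)} If $K=\infty$, then $\limsup_{\delta\to0}\E_1(y,\delta)=\infty$ for a
comeagre set of $y\in\N^\perp$.
\end{thm}

Inequality \eqref{oracle} compares the rule with the best {\it a priori} bound for
the given $y$. It is a quasi-optimality estimate of the kind studied in \cite{RH}.

\begin{proof}
(a) We may assume that $t:=t_\delta<\infty$. Fix $s>0$. The identity
$I=e^{-sT}+R_sA$ and \eqref{res} give
\begin{equation}
\label{bias}
\|e^{-tT}y\|\le B\|e^{-sT}y\|+3\delta\|R_s\| .
\end{equation}
If $t\le2s$, then $1-e^{-t\lambda}\le2(1-e^{-s\lambda})$, so
$\|R_t\xi\|\le2\delta\|R_s\|$. Let $t>2s$ and $R_t\xi\ne0$, and take $\kappa$ from
Lemma~\ref{lem1}. Since
$$
\|D^{-1}e^{-tQ}f\|=\|D^{-1}e^{-tQ/2}Ae^{-tT/2}y\|\le YB\|e^{-sT}y\|,
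$$
that lemma yields
$$
\|R_t\xi\|\le\sqrt2\,X\min\{\sqrt\kappa\,\delta,\ 5YB\|e^{-sT}y\|\}
\le2K\delta+8KB\|e^{-sT}y\| .
$$
Together with \eqref{rep} and \eqref{bias} this proves \eqref{oracle}. To obtain
convergence, let first $\delta\to0$ and then $s\to\infty$.

(b) Choose $(t_n,\kappa_n)$ along which the expression in \eqref{K} tends to
infinity. Then $t_n\to\infty$, because $\sqrt\kappa X\le t\|P\|$. Put $s_n:=t_n/4$,
$X_n:=X(s_n,\kappa_n)$ and
$$
\Lambda_n:=X_n\,D_{s_n,\kappa_n}^{-1}e^{-2s_nQ}A .
$$
By \eqref{g12}, $X_n\ge X(t_n,\kappa_n)/4$ and
$\|\Lambda_n\|\ge X_nY(t_n,\kappa_n)$. Therefore
$$
\|\Lambda_n\|\to\infty,\qquad \varepsilon_n:=(\sqrt{\kappa_n}\,X_n)^{-1/2}\to0 .
$$
For a comeagre set of $y\in\N^\perp$ we have $\|\Lambda_ny\|\to\infty$ along a
subsequence. For $n$ in this subsequence apply Lemma~\ref{lem2} with $t=s_n$,
$\kappa=\kappa_n$, $C=1$ and
$$
x=\min\{\|\Lambda_ny\|/(3X_n),\ \sqrt{\kappa_n}\,\varepsilon_n\}.
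$$
It gives noise levels $\delta_n\le\|e^{-s_nQ}f\|+2\varepsilon_n\to0$ such that
$$
\E_1(y,\delta_n)\ge\tfrac14\min\{\|\Lambda_ny\|/3,\ 1/\varepsilon_n\}-B\|y\|\to\infty .
$$
\end{proof}

If $R(A)$ is closed, then $\|R_t\|$ is bounded, since $AR_t=I-e^{-tQ}$, and so
$K<\infty$. Thus the critical level is always allowed for the finite-rank operators
of \cite{HR}. We turn to the ill-posed case.

\subsection{An explicit form of the criterion}

For an interval $J$ with positive left end point put
$$
\pi(J):=\|PQ^{-1/2}F(J)\|,\qquad \mu(J):=\|Q^{-1/2}F(J)A\| .
$$
These set functions are monotone and subadditive. Since $AP=Q$,
\begin{equation}
\label{dual}
\mu(J)\,\pi(J')\ge\|F(J\cap J')\|=1\qquad\text{if }F(J\cap J')\ne0 .
\end{equation}
For a bounded Borel function $g$, the norm $\|Pg(Q)F(J)\|$ lies between
$\pi(J)\inf_J\sqrt\lambda\,|g|$ and $\pi(J)\sup_J\sqrt\lambda\,|g|$. The same is true
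of $\|g(Q)F(J)A\|$, with $\mu$ in place of $\pi$.

We exclude very large spectral gaps:

\medskip\noindent
{\bf (G)} {\it For every $\varepsilon>0$ one has
$F([\lambda^{1+\varepsilon},\lambda])\ne0$ for all sufficiently small $\lambda>0$.}
\medskip

\noindent
For example, (G) holds if $Q$ has eigenvalues $j^{-b}$ or $\exp(-j^b)$, $b>0$.

\begin{thm}
\label{thm2}
Assume {\rm(A)} and {\rm(G)}, and let $R(A)$ be not closed. Then $K<\infty$ if and
only if
\begin{equation}
\label{S}
\limsup_{\lambda\to0}\ \pi([\lambda^2,\lambda])\,\mu([\lambda^2,\lambda])<\infty .
\end{equation}
In this case there is $b>0$ such that
\begin{equation}
\label{speed}
\|R_t\|=O\big(t^{1/2}\log^bt\big),\qquad t\to\infty .
\end{equation}
\end{thm}

Estimate \eqref{speed} limits the speed of the method. If $\|y\|=1$ and
$\|e^{-tT}y\|\le1/2$, then $\|R_t\|\|Ay\|\ge1/2$. So in time $t$ the method can
recover only those unit vectors $y$ for which $\|Ay\|\ge c\,t^{-1/2}\log^{-b}t$. The
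gradient flow has the same limit with $b=0$.

\begin{proof}
Put $\lambda_k:=\exp(-(5/4)^k)$, $J_k:=[\lambda_k^{3/2},\lambda_k]$,
$\pi_k:=\pi(J_k)$ and $\mu_k:=\mu(J_k)$. The intervals $J_k$ cover a punctured right
neighbourhood of zero, and $J_k\cap J_{k+1}=[\lambda_k^{3/2},\lambda_k^{5/4}]$. By (G)
and \eqref{dual}, for large $k$,
\begin{equation}
\label{chain}
\pi_k\mu_k\ge1,\qquad\pi_{k+1}\mu_k\ge1,\qquad\pi_k\mu_{k+1}\ge1 .
\end{equation}
Condition \eqref{S} implies
\begin{equation}
\label{S0}
\sup_k\pi_k\mu_k<\infty .
\end{equation}
We show that \eqref{S0} implies \eqref{S}, \eqref{speed} and $K<\infty$, and then that
$K<\infty$ implies \eqref{S0}.

{\it Sufficiency.} By \eqref{chain} and \eqref{S0},
$\pi_{k+1}\asymp\pi_k\asymp1/\mu_k$ for large $k$. The interval
$[\lambda^{16},\lambda]$ is covered by a bounded number of consecutive $J_k$. Hence,
for small $\lambda$,
\begin{equation}
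\label{c1}
\pi([\lambda^{16},\lambda])\,\mu([\lambda^{16},\lambda])\le c,
\end{equation}
and \eqref{S} follows. Also $\pi_k+\mu_k\le c^k$ for large $k$, where $k$ is
proportional to $\log|\log\lambda_k|$. Summing over $k$, we find $b>0$ such that, for
small $\lambda$,
\begin{equation}
\label{c2}
\pi([\lambda,\infty))+\mu([\lambda,\infty))\le|\log\lambda|^b .
\end{equation}
If $J_k$ meets $(0,\lambda]$, then $\lambda_k\le\lambda^{2/3}$ and
$\lambda_k^{1/2}\le\lambda^{1/4}\lambda_k^{1/8}$. Since
$\sum_k\lambda_k^{1/8}c^k<\infty$, this gives
\begin{equation}
\label{c3}
\|PF([0,\lambda])\|+\|F([0,\lambda])A\|\le c\lambda^{1/4}.
\end{equation}

For bounded $t$ the expression in \eqref{K} is bounded. Let $t$ be large, and split
$[0,\infty)$ into
$$
J_-:=[0,t^{-8}),\qquad J:=[t^{-8},t^{-1/2}],\qquad J_+:=(t^{-1/2},\infty).
$$
By \eqref{dual} and \eqref{c2}, both $\pi(J)$ and $\mu(J)$ are at least $c\log^{-b}t$.
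The functions \eqref{g12} satisfy
$$
\sqrt\kappa\,g_1\le t,\quad \sqrt\lambda\,g_1\le\min\{t^{1/2},\lambda^{-1/2}\},\quad
g_2^2\le\min\Big\{\frac1\kappa,\frac1{2\sinh t\lambda}\Big\},\quad
\lambda g_2^2\le\frac1t .
$$
Write $X\le X_-+X_0$, where $X_-$ is the contribution of $J_-$ and $X_0$ is that of
$J\cup J_+$. By \eqref{c2} and \eqref{c3},
$$
\sqrt\kappa\,X_-\le c/t,\qquad
X_0\le t^{1/2}\pi(J)+ct^{1/4}\log^bt\le ct^{1/2}\pi(J).
$$
In the same way,
$$
Y\le ct^{-2}\kappa^{-1/2}+t^{-1/2}\mu(J)+ce^{-\sqrt t/2}.
$$
As $\min\{\sqrt\kappa,\,ct^{-2}\kappa^{-1/2}\}\le c/t$, we get
$\min\{\sqrt\kappa,Y\}\le ct^{-1/2}\mu(J)$. Consequently
$$
X\min\{\sqrt\kappa,Y\}\le c/t+c\,\pi(J)\mu(J),
$$
which is bounded by \eqref{c1}. So $K<\infty$. Finally,
$\|R_t\|\le t\|PF(J_-)\|+t^{1/2}\pi(J\cup J_+)$, and this gives \eqref{speed}.

{\it Necessity.} Let $K<\infty$. Put
$$
n(\lambda):=\|PQ^{-1}F([\lambda,\infty))\|,\qquad m(\lambda):=\|F([0,\lambda])A\| .
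$$
The function $n$ is nonincreasing, and $n(\lambda)\to\infty$ as $\lambda\to0$.
Indeed, otherwise for every $v\in\overline{R(A)}$ the vectors
$PQ^{-1}F([\lambda,\infty))v$ would be bounded, and their images under $A$ tend to
$v$. A weak limit point would solve $Au=v$, so $R(A)$ would be closed.

{\it Step 1: $n(\lambda)>\lambda^{-2/5}$ for some arbitrarily small $\lambda$.}
For $t=1/\lambda$ and $\kappa\le1$, formulas \eqref{g12} give $X\ge c\,n(\lambda)$
and $Y\ge c\,m(\kappa\lambda)/\sqrt\kappa$. With $n=n(\lambda)$ and $\kappa=1/n$ we obtain
$$
K\ge c\min\{n^{1/2},\ n^{3/2}m(\lambda/n)\}.
$$
Hence $m(\lambda/n)\le cn^{-3/2}$ for small $\lambda$. As in \eqref{dual}, condition
(G) gives $m(s)\,n(s^{1.01})\ge1$ for small $s$. Taking $s=\lambda/n(\lambda)$, we
get, for small $\lambda$,
$$
n\big((\lambda/n(\lambda))^{1.01}\big)\ge c\,n(\lambda)^{3/2}\ge n(\lambda)^{1.45}.
$$
Suppose that $n(\lambda)\le\lambda^{-2/5}$ for all small $\lambda$. Then
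$(\lambda/n(\lambda))^{1.01}\ge\lambda^{1.414}$, so
$n(\lambda^{1.414})\ge n(\lambda)^{1.45}$. Iteration of this inequality shows that
$\log n(\lambda)/|\log\lambda|$ is unbounded as $\lambda\to0$, a contradiction.

{\it Step 2: $\pi_k\ge\lambda_k^{1/5}$ for infinitely many $k$.}
Otherwise, for large $k$, we have $\pi_k\le s^{2/15}$ for every $s\in J_k$. Taking
for $s$ the left end point of $J_k\cap[\lambda,\infty)$, we find
$$
\|PQ^{-1}F(J_k\cap[\lambda,\infty))\|\le s^{-1/2}\pi_k\le\lambda^{-11/30}.
$$
Only $O(\log|\log\lambda|)$ of these intersections are nonempty. Hence
$n(\lambda)=O(\lambda^{-11/30}\log|\log\lambda|)$. This contradicts Step 1, because
$11/30<2/5$.

{\it Step 3.} Take $t=1/\lambda_k$ and $\kappa=\lambda_k^{1/2}$. On $J_k$ we have
$\kappa\le t\lambda\le1$, so $\sqrt\lambda\,g_1\asymp t^{1/2}$ and
$\sqrt\lambda\,g_2\asymp t^{-1/2}$ there. Thus, with an absolute constant $c_1>0$,
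$$
K\ge c_1\min\{\lambda_k^{-1/4}\pi_k,\ \pi_k\mu_k\}.
$$
Let $k$ be large and $\pi_k\ge\lambda_k^{1/5}$. The first entry of the minimum is
then at least $\lambda_k^{-1/20}>K/c_1$. Therefore $\pi_k\mu_k\le K/c_1$, and by
\eqref{chain}
$$
\pi_{k+1}\ge1/\mu_k\ge c_1\lambda_k^{1/5}/K\ge\lambda_k^{1/4}=\lambda_{k+1}^{1/5}.
$$
By Step 2 and induction, $\pi_k\mu_k\le K/c_1$ for all large $k$. This is \eqref{S0}.
\end{proof}

\subsection{Dependence of the error on the level}

In this section we assume that, for some $q\ge1$ and $c_0\ge1$,
\begin{equation}
\label{Hq}
c_0^{-1}\|Q^{1/q}v\|\le\|A^*v\|\le c_0\|Q^{1/q}v\|,\qquad v\in H .
\end{equation}
For $\nu\ge0$ and $v\perp\N(Q)$ let $y_v\perp\N$ solve $Ay_v=Q^{(1+\nu)/q}v$; its
existence is shown in the proof below. Put $\M_\nu:=\{y_v:\|v\|\le1\}$. The model
case is $P=|A|^{q-1}U^*$. Then $Q=(AA^*)^{q/2}$, and $\M_\nu$ is the usual source set
$\{|A|^\nu w:\ w\perp\N,\ \|w\|\le1\}$, for which the optimal order of the error is
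$\delta^{\nu/(1+\nu)}$. For the lower bounds we need a stronger form of (G):

\medskip\noindent
{\bf (G$'$)} {\it There is $\theta\in(0,1)$ such that
$F([\theta\lambda,\lambda])\ne0$ for all sufficiently small $\lambda>0$.}

\begin{thm}
\label{thm3}
Assume {\rm(A)} and \eqref{Hq}. Let $\nu\ge0$, and let $\gamma$ be given by
\eqref{gamma}. The constants below depend only on $q$, $\nu$, $c_0$ and $\theta$.

{\rm(a)} For $y\in\M_\nu$, $\delta>0$ and $1<C\le2$,
$$
\E_C(y,\delta)\le c\,(C-1)^{-\gamma}\,\delta^{\nu/(1+\nu)} .
$$
If $\gamma=0$, then also $\E_1(y,\delta)\le c\,\delta^{\nu/(1+\nu)}$.

\noindent Suppose in addition that {\rm(G$'$)} holds.

{\rm(b)} For $1<C\le2$,
$$
\limsup_{\delta\to0}\ \delta^{-\nu/(1+\nu)}\sup_{y\in\M_\nu}\E_C(y,\delta)
\ \asymp\ (C-1)^{-\gamma}.
$$

{\rm(c)} If $\gamma>0$, then $\limsup_{\delta\to0}\E_1(y_v,\delta)=\infty$ for a
comeagre set of $v\in\N(Q)^\perp$.

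{\rm(d)} Let $q\ne2$. If $C(\delta)\in[1,2]$ is continuous and tends to $1$ as
$\delta\to0$, however slowly, then
$\limsup_{\delta\to0}\E_{C(\delta)}(y,\delta)=\infty$ for a comeagre set of
$y\in\N^\perp$.
\end{thm}

One has $\gamma=|1/q-1/2|$ for $\nu=0$. Further, $\gamma=0$ exactly when
\begin{equation}
\label{thr}
1<q\le2,\quad \nu\ge\frac{2-q}{2(q-1)},\qquad\text{or}\qquad
q\ge2,\quad \nu\ge\frac{q-2}{q+2}.
\end{equation}
So, under (G$'$), the critical level gives the optimal rate in the region
\eqref{thr} and divergence outside it. No intermediate rates occur on the sets $\M_\nu$.

\begin{proof}
We use the factorization argument of Douglas \cite{D}. By \eqref{Hq}, the map
$Q^{1/q}v\mapsto A^*v$ extends to an isomorphism of $\N(Q)^\perp$ onto $\N^\perp$. Its
adjoint $S$ satisfies $\|S\|,\|S^{-1}\|\le c_0$ and $A=Q^{1/q}S$ on $\N^\perp$. It
follows that $SP=Q^{1-1/q}$ on $\N(Q)^\perp$, that $Se^{-tT}=e^{-tQ}S$ on $\N^\perp$,
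and that $y_v=S^{-1}Q^{\nu/q}v$. The moment inequality and \eqref{res} give, for
$\|v\|\le1$ and $t_\delta<\infty$,
\begin{equation}
\label{bias2}
\|e^{-t_\delta T}y_v\|\le c_0\|Q^{\nu/q}e^{-t_\delta Q}v\|\le c_0(3\delta)^{\nu/(1+\nu)} .
\end{equation}

Put
$$
\alpha:=\Big(\frac1q-\frac12\Big)_+,\qquad
\beta:=\Big(\frac12-\frac{1+\nu}q\Big)_+,\qquad
\gamma_0:=\alpha-\frac12+\frac{1/2+\beta}{1+\nu}.
$$
At most one of $\alpha$ and $\beta$ is positive, and a comparison with \eqref{gamma}
shows that $\gamma=\max\{\gamma_0,0\}$. For each fixed $p>0$ we claim that
\begin{equation}
\label{XY}
X(t,\kappa)\le c\,t^{1/q}\kappa^{-\alpha},\qquad
\|D^{-1}e^{-ptQ}Q^{(1+\nu)/q}\|\le c\,t^{-(1+\nu)/q}\kappa^{-\beta}.
\end{equation}
Indeed, put $z=t\lambda$. Apart from the powers of $t$ and the factor $S^{-1}$, we
have to bound the functions
$$
\frac{z^{-1/q}(1-e^{-z})}{(1-e^{-2z}+\kappa)^{1/2}}\qquad\text{and}\qquad
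\frac{z^{(1+\nu)/q}e^{-pz}}{(1-e^{-2z}+\kappa)^{1/2}}.
$$
Both are bounded for $z\ge1$. For $z\le1$ they are at most $c(z+\kappa)^{1/2-1/q}$ and
$c(z+\kappa)^{(1+\nu)/q-1/2}$, respectively. This proves \eqref{XY}. Each of the bounds
$\kappa^{-\alpha}$, $\kappa^{-\beta}$ is attained, up to a constant, either at
$z\asymp1$ or at $z\asymp\kappa$. Hence, under (G$'$), both estimates \eqref{XY} are
two-sided for all large $t$ and all $\kappa\in(0,4]$. Denote
$$
\Delta:=t^{-(1+\nu)/q}\kappa^{-1/2-\beta}.
$$

(a) By \eqref{rep} and \eqref{bias2} it suffices to estimate $R_t\xi$ at $t=t_\delta$,
in the situation of Lemma~\ref{lem1}. That lemma and \eqref{XY} give
$\delta\le c\Delta$ and
$$
\|R_t\xi\|\le c\,\delta\,t^{1/q}\kappa^{1/2-\alpha}
=c\,\delta\,\Delta^{-1/(1+\nu)}\kappa^{-\gamma_0}
\le c\,\delta^{\nu/(1+\nu)}\kappa^{-\gamma_0}.
$$
Since $C-1\le\kappa\le4$, assertion (a) follows.

For the remaining assertions put
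$\Lambda:=X(t,\kappa)D^{-1}e^{-2tQ}Q^{(1+\nu)/q}$. For large $t$,
\begin{equation}
\label{Lam}
\|\Lambda\|\asymp t^{-\nu/q}\kappa^{-\alpha-\beta}=\Delta^{\nu/(1+\nu)}\kappa^{-\gamma_0}.
\end{equation}
If $\Lambda v\ne0$, apply Lemma~\ref{lem2} to $y_v$ with $x=\|\Lambda v\|/(3X)$. By
\eqref{XY} and the bound $\|e^{-tQ}Ay_v\|\le c\|v\|t^{-(1+\nu)/q}$, the resulting number
$\rho$ satisfies
\begin{equation}
\label{low3}
\rho\le c\|v\|\Delta,\qquad
\E_C(y_v,\rho/C)\ge\frac{\|\Lambda v\|}{12}-\|e^{-tT}y_v\|
\quad\text{for }1\le C\le\sqrt{1+\kappa}.
\end{equation}

(b) Denote the upper limit by $L$. The upper bound for $L$ is contained in (a). Fix
$\kappa=C^2-1$, let $t\to\infty$, and choose unit vectors $v$ with
$\|\Lambda v\|\ge\|\Lambda\|/2$. Then $\delta=\rho/C\to0$, and \eqref{bias2},
\eqref{Lam}, \eqref{low3} give
$$
L\ge c(C-1)^{-\gamma_0}-3c_0 .
$$
Next take a unit vector $v\in F([\theta\lambda,\lambda])H$, and let
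$\delta=\|Ay_v\|$ and $f_\delta=0$. The method returns $0$, and
$\|y_v\|\ge c\delta^{\nu/(1+\nu)}$. Letting $\lambda\to0$, we get $L\ge c$. These two
lower bounds imply $L\ge c(C-1)^{-\gamma}$.

(c) Take $\kappa_n=2^{-n}$, and define $t_n$ by $\Delta_n=1/n$. Then $t_n\to\infty$,
and $\|\Lambda_n\|\to\infty$ by \eqref{Lam}. So $\limsup\|\Lambda_nv\|=\infty$ for a
comeagre set of $v$. It remains to apply \eqref{low3} with $C=1$.

(d) Let $\nu=0$, so that $\gamma_0>0$ and $v\mapsto y_v$ is an isomorphism onto
$\N^\perp$. Take $\kappa_n=2^{-n}$. Choose $t_n$ so large that $\Delta_n\le n^{-2}$
and $C(\delta)^2\le1+\kappa_n$ for all $\delta\le n\Delta_n$. Again
$\|\Lambda_n\|\to\infty$, and $\limsup\|\Lambda_nv\|=\infty$ for a comeagre set of
$v$. For such $v$ and large $n$ we have $\rho_n\le n\Delta_n$. By continuity there is
$\delta_n\in[\rho_n/2,\rho_n]$ with $C(\delta_n)\delta_n=\rho_n$. Now apply
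\eqref{low3} with $C=C(\delta_n)$.
\end{proof}

\subsection{An iterative scheme}

The discrete counterpart of \eqref{dsm} is
\begin{equation}
\label{iter}
u_{n+1}=u_n-hP(Au_n-f_\delta),\qquad u_0=0 .
\end{equation}
Let $n_\delta$ be the first $n$ with $\|Au_n-f_\delta\|\le C\delta$. If there is no
such $n$, we take $\lim u_n$ as the result. Denote the corresponding worst-case error
by $\E^h_C(y,\delta)$.

\begin{thm}
\label{thm4}
Assume {\rm(A)} and $0<h\|Q\|<1$. If $K<\infty$, then $\E^h_C(y,\delta)\to0$ as
$\delta\to0$ for every $y\perp\N$, uniformly in $C\in[1,2]$. If $K=\infty$, then
$\limsup_{\delta\to0}\E_1^h(y,\delta)=\infty$ for a comeagre set of $y\in\N^\perp$.
Theorem~\ref{thm3} holds for $\E^h_C$ and $\delta\le1$, with constants depending also
on $h\|Q\|$ and $h\|P\|$.
\end{thm}

\begin{proof}
Let $\ell(\lambda):=-\log(1-h\lambda)/(h\lambda)$ and $\ell_0:=\ell(\|Q\|)$. On
$[0,\|Q\|]$ we have $1\le\ell\le\ell_0$ and $\ell-1\le c\lambda$. Put
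$\tilde P:=P\ell(Q)$, and mark by a tilde the objects built from $\tilde P$. Then
$\tilde Q=Q\ell(Q)$, $e^{-h\tilde Q}=I-hQ$, and
$$
u_n=P\,\frac{I-(I-hQ)^n}{Q}\,f_\delta=\tilde u_\delta(nh).
$$
The operator $\tilde P$ satisfies (A). Indeed,
$e^{-tT}y-e^{-t\tilde T}y=Pg_t(Q)Ay$, where
$$
0\le g_t(\lambda):=\frac{e^{-t\lambda}-e^{-t\lambda\ell(\lambda)}}{\lambda}
\le c\,t\lambda e^{-t\lambda},
$$
and $g_t\to0$ boundedly and pointwise as $t\to\infty$.

We have $n_\delta=\lceil\tilde t_\delta/h\rceil$. After the time $\tilde t_\delta$ the
speed of $\tilde u_\delta$ is at most $C\delta\|\tilde P\|$. Therefore
$\E_C^h$ and $\tilde\E_C$ differ by at most $2h\|\tilde P\|\delta$.

By \eqref{g12},
$$
\tilde X(t,\kappa)\asymp X(t,\kappa)\asymp X(\ell_0t,\kappa),\qquad
Y(\ell_0t,\kappa)\le\tilde Y(t,\kappa)\le Y(t,\kappa).
$$
Hence $\tilde K<\infty$ if and only if $K<\infty$, and Theorem~\ref{thm1} gives the
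first two assertions. Conditions \eqref{Hq} and (G$'$) pass to $\tilde Q$ with other
constants. The parametrizations $v\mapsto y_v$ for $Q$ and $\tilde Q$ differ by the
isomorphism $\ell(Q)^{(1+\nu)/q}$, so $\M_\nu\subset\tilde\M_\nu\subset c\M_\nu$. Since
$\tilde\E_C(cy,c\delta)=c\,\tilde\E_C(y,\delta)$, the last assertion follows from
Theorem~\ref{thm3} for $\tilde P$.
\end{proof}

\section{Examples}
\label{sec3}

\subsection{Selfadjoint $T$ and compact $A$}

Assume (A). Let $A$ be compact and of infinite rank, and let $T=T^*$ as in \cite{HR}.
The operator $A^*AT=A^*QA$ is selfadjoint, so $T$ commutes with $A^*A$. Hence there is
a singular system $A\phi_j=\sigma_j\psi_j$ such that
$$
P\psi_j=p_j\sigma_j\phi_j,\qquad Q\psi_j=p_j\sigma_j^2\psi_j,\qquad p_j>0 .
$$
The gradient flow corresponds to $p_j=1$. Here $\pi(J)^2$ and $\mu(J)^{-2}$ are the
largest and the smallest $p_j$ with $p_j\sigma_j^2\in J$. Thus, under (G), the
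critical level is allowed exactly when
$$
\limsup_{\lambda\to0}\
\frac{\max\{p_j:\ \lambda^2\le p_j\sigma_j^2\le\lambda\}}
     {\min\{p_j:\ \lambda^2\le p_j\sigma_j^2\le\lambda\}}<\infty .
$$
Suppose that $\|A\|<1$ and $\log\sigma_{j+1}/\log\sigma_j\to1$. Then (G) holds for each
of the following choices. The method with $C=1$ converges for every $y$ if
$p_j=|\log\sigma_j|^b$, $b\in\mathbb R$. It diverges for a comeagre set of $y$ if
$p_j=\sigma_j^b$ with $b\ge-1$, $b\ne0$, and even if
$p_j=\exp(\pm|\log\sigma_j|^{1/2})$.

\subsection{The two operators of \cite{HR}}

For $P=(A^*A+aI)^{-1}A^*$ with fixed $a>0$, condition \eqref{Hq} holds with $q=2$, and
$\|Q\|<1$. By \eqref{XY}, $XY$ is bounded, so $K<\infty$. Also $\gamma=0$ for every
$\nu$. Hence the flow and the iteration with $h=1$ converge, and are order optimal
uniformly in $C\in[1,2]$, for every bounded $A$. This agrees with the classical theory.

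For $P=U^*$ we have $q=1$ and $\gamma=1/(2+2\nu)$. Under (G$'$), no H\"older smoothness
makes the critical level safe. The mechanism can be seen on two singular vectors. Let
$\sigma_1=1$, $y=\phi_1$, $\xi=\delta\psi_j$ and $\delta<1$. Equation \eqref{dp} with
$C=1$ reads
$$
e^{-2t}=\delta^2(1-e^{-2t\sigma_j}).
$$
As $\sigma_j\to0$ with $\delta$ fixed, its root satisfies $t\to\infty$ and
$t\sigma_j\to0$. The $\phi_j$-component of the error is
$\delta(1-e^{-t\sigma_j})/\sigma_j\sim\delta t$, which is unbounded.

\subsection{Hilbert scales}

Let $L=L^*\ge I$, and suppose that $\|Aw\|\asymp\|L^{-d}w\|$ for some $d>0$. Take
$P=L^{-2s}A^*$ with $s>0$; operators of this form are used for preconditioning in
\cite{EN}. In general $T$ is not selfadjoint. Put $G:=AL^{-s}$, so that $Q=GG^*$. By
\cite[Corollary 8.22]{EHN},
$$
\|(G^*G)^{\vartheta/2}w\|\asymp\|L^{-\vartheta(d+s)}w\|,\qquad|\vartheta|\le1,
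$$
on the common domain of the two operators. Taking $\vartheta=-s/(d+s)$ and $w=G^*v$,
we obtain \eqref{Hq} with $q=2(d+s)/d$. Then (A) holds, since $T$ is similar to
$Q|_{\N(Q)^\perp}$. Taking $\vartheta=(s-r)/(d+s)$, we see that for $0\le r\le d+2s$
the set $\M_{r/d}$ is equivalent to the ball $\|L^ry\|\le1$. By \eqref{thr}, for such
$r$ and under (G$'$), the critical level yields the rate $\delta^{r/(d+r)}$ on this
ball if
$$
r\ge\frac{ds}{2d+s},
$$
and the method diverges for some $y$ in the ball otherwise.

\section{Concluding remark}

In the setting of Theorem~\ref{thm2}, the margin $C-1$ is the price of acceleration.
An operator $P$ for which $\|R_t\|$ is not $O(t^{1/2}\log^bt)$ for any $b$ cannot be
used with $C=1$ for all solutions. Knowing the norm of the noise exactly does not help
when $T=T^*$. In that case $\|R_t\xi\|$ is nondecreasing in $t$, and replacing $\delta$
by $\|\xi\|$ in Lemma~\ref{lem2} only increases $t_\delta$.

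All the lower bounds concern worst-case noise and an operator $P$ that does not depend
on $\delta$. In particular, they do not cover the choice of $a$ from the data that is
used in the computations of \cite{HR}. Steps with $1\le h\|Q\|<2$ are not covered by
Theorem~\ref{thm4}.

\end{document}
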